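# A Sharp Approximation Threshold for Quadratic Programs with Assignment Constraints and a Large Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic program with assignment constraints asks for a partition of $n$ items into batches of size $b$ that minimizes a quadratic cost. Mini-batch selection by maximum mean discrepancy (MMD) is an instance. We determine how much of the possible improvement over a uniformly random partition can be secured in polynomial time when $b$ is a large constant. Let $\kappa=\min_{t>0}(e^t-1)/t^2$, so that $2\kappa=3.088\ldots$. For every $\varepsilon\in(0,1)$ and every sufficiently large $b$, a deterministic $n^{O(b)}$-time algorithm obtains a fraction $1/((2\kappa+\varepsilon)\ln b)$ of the optimal improvement, whatever the number of batches. Obtaining a fraction $1/((2\kappa-\varepsilon)\ln b)$ is NP-hard, even for positive semidefinite costs that vanish on some partition. The same threshold holds for MMD mini-batch selection in unrestricted dimension, and for clique partitioning with signed weights and parts of size at most $b$.

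**Key words.** assignment constraints; approximation threshold; configuration linear program; maximum mean discrepancy

**MSC codes.** 90C20, 90C27, 68W25, 68Q17

## 1. Introduction

The subject of this paper is the problem
$$
\min_{X\in\mathcal F}\ f(X)=\tfrac12\langle A,XX^\top\rangle+\langle G,X\rangle, \tag{1.1}
$$
where $A\in\mathbb Q^{n\times n}$ is symmetric, $G\in\mathbb Q^{n\times m}$, $n=mb$, and
$$
\mathcal F=\{X\in\{0,1\}^{n\times m}: X\mathbf 1_m=\mathbf 1_n,\ X^\top\mathbf 1_n=b\,\mathbf 1_m\}.
$$
The columns of $X$ indicate $m$ disjoint batches of $b$ items each. The problem includes balanced graph partitioning, anticlustering [4], and the choice of mini-batches that resemble a whole training set in MMD [3, 18]. In the last application $b$ is fixed in advance and $n$ is large. This is the regime we study.

Xie, Gu and Liu [18] relax (1.1), add an $\ell_{1/2}$ penalty, and apply ADMM. For a large penalty their model has the same global minimizers as (1.1), and every assignment matrix is a local minimizer. Local optimality therefore gives no bound on the cost. Their evidence for quality is an experimental comparison with random batches. This raises the question of how much better than random batches an efficient method can be guaranteed to do.

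Let $\bar f$ be the mean of $f$ over $\mathcal F$, and let $f^*$ be its minimum. Following Håstad and Venkatesh [11], we say that an algorithm has *ratio* $\rho$ if its output always satisfies
$$
\bar f-f(X)\ \ge\ (\bar f-f^*)/\rho .
$$
This measure is unchanged when a constant is added to $f$. Classical guarantees for grouping problems, such as those in [10], compare total within-group weights instead. They say little about MMD, because a random partition already keeps a fraction $1-1/b$ of the total variance within its groups on average.

The closest earlier results concern zero-diagonal quadratic forms on $\{\pm1\}^n$. That problem has ratio $O(\log n)$ [7, 14], with improvements for sparse forms [1]. Its hardness was first studied in [2], and Minzer and Zheng [13] proved a factor $(\log n)^{1-o(1)}$ under quasi-polynomial reductions. These results involve two classes, whereas (1.1) has unboundedly many small classes. One may also view (1.1) as a packing problem for sets of size $b$, but general packing problems of that kind are NP-hard to approximate within $\Omega(b/\log b)$ [12]. We know of no earlier ratio for (1.1) that is sublinear in $b$ and independent of $m$.

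Put
$$
\kappa=\min_{t>0}\frac{e^t-1}{t^2}=1.544\ldots
$$
For every $\varepsilon\in(0,1)$ and every fixed $b\ge b_0(\varepsilon)$, we prove the following.

1. Problem (1.1) has a deterministic algorithm with ratio $(2\kappa+\varepsilon)\ln b$ and running time $n^{O(b)}$. No assumption is made on $A$, $G$ or $m$ (Theorem 5.2).
2. Ratio $(2\kappa-\varepsilon)\ln b$ is NP-hard, even when $A\succeq0$, $G=0$ and $f^*=0$ (Theorem 5.7).
3. Under the Gap Exponential Time Hypothesis, the exponent in our running time is optimal up to a factor $O(\log b)$ (Proposition 5.8).
4. The same threshold holds for MMD mini-batch selection in unrestricted dimension and for size-bounded clique partitioning (Section 6).

The constant arises as follows. The algorithm samples candidate batches so that an item lies in $\tau$ of them on average, and each candidate receives a share $1/T$ of its items. This retains a fraction $\tau/T^2$ of the gain. Items that lie in more than $T$ candidates are lost, and the loss is harmless if it has probability slightly below $b^{-1/2}$. Maximizing $\tau/T^2$ under this Poisson tail constraint gives $1/(2\kappa\ln b)$ asymptotically. The hardness proof shows that neither the Poisson tail nor the exponent $1/2$ can be improved.

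Several ingredients are borrowed. Sampling from a linear program and resolving contention go back to [15, 9]. Our set system adapts Feige's partition systems [8], used at constant size as in [17]. Replicating variables to neutralize the diagonal comes from [2], and encoding constraints in a subspace appears in [5]. A factor-two saving, similar to the one provided by our exponent $1/2$, was obtained for the Grothendieck constant of the complete graph in [19].

Section 2 collects the tools. Section 3 introduces the relaxation, and Section 4 describes its rounding. Section 5 proves the upper and lower bounds. Section 6 gives the applications, and Section 7 concludes.

## 2. Mathematical Preliminaries

We write $\mathbf 1_S$ for the indicator vector of $S$. Throughout, $\eta\in(0,1/20)$ is a constant, and "large" means above a threshold that depends only on $\eta$. Running times omit a polynomial factor in the bit length of the input. Let $t_*=1.593\ldots$ attain the minimum that defines $\kappa$. Then
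$$
e^t\ge1+\kappa t^2\quad(t\ge0),\qquad e^{t_*}=1+\kappa t_*^2,\qquad 2\kappa t_*>4. \tag{2.1}
$$

The two main theorems use two published results. The first is the bound of Nemirovski, Roos and Terlaky [14] on the semidefinite relaxation over the cube, stated in dual form.

**Theorem 2.1.** There is an absolute constant $C$ with the following property. For every quadratic form $\phi$ on $\mathbb R^\nu$, $\nu\ge2$, there are $y_1,\dots,y_\nu\ge0$ such that $\phi(x)\le\sum_iy_ix_i^2$ for all $x$, and
$$
\sum_i y_i\le C\ln\nu\cdot\max_{[-1,1]^\nu}\phi .
$$

A *label cover instance* is a simple bipartite graph $(\mathcal V,\mathcal U,E)$ with a map $\pi_e:\Sigma\to\Sigma'$ for each edge. Labels $a_v\in\Sigma$ and $\beta_u\in\Sigma'$ satisfy the edge $e=(v,u)$ if $\pi_e(a_v)=\beta_u$. The *value* is the largest fraction of edges satisfied by one labeling. The second result is the PCP theorem in the form of [8], combined with parallel repetition [16].

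**Theorem 2.2.** There is $\gamma\in(0,1)$ such that, for every fixed integer $r\ge1$, it is NP-hard to distinguish value $1$ from value at most $\gamma^r$. This holds with $|\Sigma|=7^r$, $|\Sigma'|=2^r$, all degrees in $\mathcal V$ equal to $3^r$, and all degrees in $\mathcal U$ equal to $5^r$.

The next proposition says that a quadratic form survives the deletion of a sparse random set of variables. The deletions may be arbitrarily dependent.

**Proposition 2.3 (Stability under deletion).** Let $\nu$ be large. Let $\phi$ be a quadratic form on $\mathbb R^\nu$ without square terms, with $\phi(\mathbf 1)>0$. Let $Z\subseteq[\nu]$ be random, with $\mathbb P(i\in Z)\le\nu^{-(1+\eta)/2}$ for all $i$. With probability at least $1-\eta$, there is a set $B\subseteq[\nu]\setminus Z$ such that
$$
|B|\ge(1-2\eta)\nu,\qquad \phi(\mathbf 1_B)\ge(1-\eta)\phi(\mathbf 1).
$$

*Proof.* Let $B^*$ maximize $\phi(\mathbf 1_B)$ subject to $|B|\ge(1-\eta)\nu$, and call the maximum $\phi^*$. Then $\phi^*\ge\phi(\mathbf 1)>0$. Let $z$ maximize $\phi$ on $[-1,1]^\nu$, and put
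$$
x^\pm=(1-\eta/4)\mathbf 1\pm(\eta/4)z\in[1-\eta/2,1]^\nu .
$$
The average of $\phi(x^+)$ and $\phi(x^-)$ is at least $\eta^2\phi(z)/16$.

Round the coordinates of $x^\pm$ independently to $\{0,1\}$. This preserves $\phi$ in expectation. By Chebyshev's inequality, fewer than $(1-\eta)\nu$ ones appear with probability at most $1/(\eta^2\nu)$. Hence $\phi(x^\pm)\le\phi^*+\phi(z)/(\eta^2\nu)$. For large $\nu$ it follows that $\phi(z)\le32\phi^*/\eta^2$.

Take $y$ from Theorem 2.1 and put $Y=\sum_i y_i$, so that $Y\le32C\eta^{-2}\phi^*\ln\nu$. The formula $\|x\|_\phi^2=\sum_i y_ix_i^2-\phi(x)$ defines a seminorm. It satisfies $\|\mathbf 1_{\{i\}}\|_\phi=\sqrt{y_i}$ and $\|\mathbf 1_{B^*}\|_\phi\le\sqrt Y$.

Put $B=B^*\setminus Z$ and $D=\sum_{i\in Z}\sqrt{y_i}$. Then $\|\mathbf 1_B\|_\phi\le\|\mathbf 1_{B^*}\|_\phi+D$ and $\sum_{i\in Z}y_i\le D^2$. Therefore
$$
\phi(\mathbf 1_B)\ge\phi^*-2\sqrt Y D-2D^2 .
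$$
Cauchy–Schwarz gives $\mathbb ED\le\nu^{-\eta/2}\sqrt Y$. By Markov's inequality, with probability at least $1-\eta$ we have both $D\le\nu^{-\eta/4}\sqrt Y$ and $|Z|\le\eta\nu$. The loss is then at most $4\nu^{-\eta/4}Y\le\eta\phi^*$. ∎

The constant $\kappa$ enters the lower bound through the following converse to the Poisson tail estimate.

**Proposition 2.4 (Second moments under a tail constraint).** Let $L$ be large. Let $\xi_i\in[0,1]$ be finitely many independent random variables with $\mathbb E\xi_i\le L^{-3}$. If $\mathbb P(\sum_i\xi_i>1+1/L)\le e^{-L}$, then
$$
\sum_i\mathbb E\xi_i^2\le\frac{1+\eta}{4\kappa L}.
$$

*Proof.* Fix $\delta\in(0,1/4)$ with $(1+3\delta)^2<1+\eta$. Put $p_i=\mathbb P(\xi_i>\delta^3)$, so that $p_i\le(\delta L)^{-3}$, and put $h=\lceil2\delta^{-3}\rceil$.

Suppose that $\sum_i p_i\ge L^{-2}$. We can then form $h$ disjoint groups of indices, each with $\sum p_i\ge1/(2hL^2)$. Each group contains a value above $\delta^3$ with probability at least $1/(4hL^2)$. Thus $\mathbb P(\sum_i\xi_i>2)\ge(4hL^2)^{-h}>e^{-L}$, a contradiction.

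Consequently, replacing all values above $\delta^3$ by zero lowers $\sum_i\mathbb E\xi_i^2$ by at most $L^{-2}$. It also preserves the hypotheses. We may therefore assume $\xi_i\le\delta^3$.

Let $Y=\sum_i\xi_i$ and $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda Y}$. Under the law tilted by $e^{\lambda Y-\Lambda(\lambda)}$, the $\xi_i$ remain independent. Under that law $Y$ has mean $\Lambda'(\lambda)$ and variance at most $\delta^3\Lambda'(\lambda)$. In particular $\Lambda'(0)\le1+2\delta$, since otherwise Chebyshev's inequality gives $\mathbb P(Y>1+\delta)\ge1/2$.

We claim that some $\lambda\in(0,4L]$ satisfies
$$
\Lambda(\lambda)\le\frac{(1+3\delta)^2\lambda^2}{4(L-1)}. \tag{2.2}
$$
If $\Lambda'(4L)\le1+2\delta$, convexity gives (2.2) at $\lambda=4L$. Otherwise choose $\lambda\in[0,4L]$ with $\Lambda'(\lambda)=1+2\delta$. The event $1+\delta<Y<1+3\delta$ has tilted probability at least $1/2$, so
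$$
e^{-L}\ge\tfrac12e^{\Lambda(\lambda)-(1+3\delta)\lambda}.
$$
Hence $0\le\Lambda(\lambda)\le(1+3\delta)\lambda-(L-1)$. This forces $\lambda>0$, and (2.2) follows from the arithmetic–geometric mean inequality.

Finally, $\lambda^2\mathbb E\xi_i^2\le16/L$, so (2.1) gives
$$
\Lambda(\lambda)\ge\sum_i\ln(1+\kappa\lambda^2\mathbb E\xi_i^2)\ge(1-O(1/L))\,\kappa\lambda^2\sum_i\mathbb E\xi_i^2 .
$$
Comparison with (2.2) completes the proof. ∎

## 3. Configuration Model

We first center the objective. For a symmetric matrix $W\in\mathbb Q^{n\times n}$ with zero diagonal and a matrix $H\in\mathbb Q^{n\times m}$, write
$$
w(S)=\sum_{\{i,i'\}\subseteq S}W_{ii'},\qquad h_j(S)=\sum_{i\in S}H_{ij},\qquad g_j(S)=w(S)+h_j(S).
$$

**Proposition 3.1 (Centered form).** For $n\ge3$ one can compute such $W$ and $H$, with all row and column sums zero, so that every assignment $X$ with batches $B_1,\dots,B_m$ satisfies
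$$
\bar f-f(X)=\sum_jg_j(B_j).
$$

*Proof.* Solve the nonsingular system $(n-2)a_i+\sum_la_l=\sum_{i'\ne i}A_{ii'}$. Put $W_{ii'}=a_i+a_{i'}-A_{ii'}$ for $i\ne i'$. Obtain $H$ by centering the rows and columns of $-G$. The added terms are constant on $\mathcal F$, so the two sides differ by a constant. Both sides have mean zero on $\mathcal F$. ∎

The relaxation has one variable for each $b$-element set $S$ and each batch label $j$:
$$
\mathrm{LP}=\max\Big\{\sum_{S,j}g_j(S)\,y_{S,j}\ :\ y\ge0,\quad \sum_Sy_{S,j}=1\ \ \forall j,\quad \sum_j\sum_{S\ni i}y_{S,j}=1\ \ \forall i\Big\}. \tag{3.1}
$$
It can be solved in time $n^{O(b)}$. Every assignment gives a feasible point, so $\mathrm{LP}\ge\bar f-f^*\geq 0$.

## 4. Rounding Algorithm

The rounding first extracts small disjoint clusters from a solution of (3.1). It then completes them to an assignment. Its parameters are
$$
\ell=\frac{1+\eta}2\ln(b+1),\qquad \tau=\Big\lfloor\frac{\ell}{\kappa t_*^2}\Big\rfloor,\qquad T=\Big\lceil\frac{2\ell}{t_*}\Big\rceil,\qquad s=\Big\lfloor\frac{(1-4\eta)b}T\Big\rfloor .
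$$
For large $b$, (2.1) gives
$$
4\le\tau\le T/4,\qquad 2\le s\le b/T. \tag{4.1}
$$

### 4.1. Formation of Clusters

Let $y$ solve (3.1). For each label $j$, draw $\tau$ sets from the distribution $(y_{S,j})_S$. All $\tau m$ draws are independent.

An item is *overloaded* if it lies in more than $T$ draws. Every other item is offered to at most one of the draws that contain it, each with probability $1/T$. Different items make these choices independently.

For a draw with label $j$, choose an $s$-element set $C$ of items offered to it and a number $\theta_C\in\{0,1/T\}$ so as to maximize $w(C)+\theta_Ch_j(C)$. If such a set exists and the maximum is positive, keep $C$ as a *cluster* with label $j(C)=j$. The clusters are disjoint, and their total value is
$$
V=\sum_C\big[w(C)+\theta_Ch_{j(C)}(C)\big]\ge0 .
$$

### 4.2. Completion to an Assignment

Merging the clusters and the remaining items into batches creates new pairs, whose weights may be far larger than $V$. The following construction cancels their contribution exactly.

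**Proposition 4.1 (Completion).** Let $b$ be large and $m\ge4$. From the clusters one can compute, deterministically and in polynomial time, a matrix $X\in\mathcal F$ with $\bar f-f(X)\ge(1-2/m)V$.

*Proof.* Let $K\le\tau m$ be the number of clusters and $U$ their union. Call the other $n_1=n-sK$ items *free*. By (4.1), $sK\le n/4$ and $n_1\ge3n/4$. If $K=0$, the method of conditional expectations finds $X$ with $f(X)\le\bar f$. Assume $K\ge1$.

*Step 1: grouping.* A *layout* is a vector of integers $0\le N_l\le2\tau$, $l\in[m]$, with sum $K$. Given a layout, form groups $B_1,\dots,B_m$ uniformly at random, where $B_l$ consists of $N_l$ clusters and $b-sN_l$ free items.

Let $p_{11}$, $p_{12}$ and $p_{22}$ be the probabilities of sharing a group for two clusters, for a cluster and a free item, and for two free items. With $v=\sum_l(N_l-K/m)^2$ and $K\ge2$, direct counting gives
$$
p_{11}=\frac1m+\frac{v-K(1-1/m)}{K(K-1)},\qquad p_{12}=\frac1m-\frac{sv}{Kn_1},\qquad p_{22}=\frac1m+\frac{s^2v-n_1(1-1/m)}{n_1(n_1-1)} .
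$$
We show that $\chi=p_{11}-2p_{12}+p_{22}$ is nonpositive for one layout and nonnegative for another.

First spread the clusters as evenly as possible. If $K\le m$, then $p_{11}=0$, $p_{12}=(b-s)/n_1$ and $p_{22}\le b/n_1$, so $\chi\le0$. If $K>m$, then $v\le K/4$ and $s/n_1\le1/(3K)$, so
$$
\chi\le-\frac1{2K}+\frac1{6K}+\frac1{18K}<0 .
$$

Next fill the groups one after another with $2\tau$ clusters each. If $K\le2\tau$, then $p_{11}=1$. Otherwise
$$
\sum_l N_l(N_l-1)\ge(2\tau-1)K-\tau^2\ge(3\tau/2-1)K .
$$
In both cases $p_{11}\ge5/(4m)$. Since $p_{12}\le1/m$ and $p_{22}\ge1/m-1/n_1$, we get $\chi\ge1/(4m)-1/n_1\ge0$.

Choose randomly between the two layouts so that the averaged probabilities, still denoted $p_{11},p_{12},p_{22}$, have $\chi=0$. If $K=1$, there are no pairs of clusters, and we simply define $p_{11}=2p_{12}-p_{22}$. In either case $p_{11}\le2p_{12}\le2/m$.

Because $W$ has zero row sums, the weight between $U$ and its complement is $-2w(U)$, and the weight inside the complement is $w(U)$. Therefore
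$$
\mathbb E\sum_lw(B_l)=(1-p_{11})\sum_Cw(C)+\chi\,w(U)=(1-p_{11})\sum_Cw(C). \tag{4.2}
$$

*Step 2: labeling the groups.* Put $\delta=p_{12}-p_{11}=p_{22}-p_{12}$. Counting the items grouped with a cluster, and with a free item, gives
$$
s(K-1)p_{11}+n_1p_{12}=b-s,\qquad sKp_{12}+(n_1-1)p_{22}=b-1 .
$$
Subtraction yields $n\delta=s(1-p_{11})-(1-p_{22})$. Hence $0\le K\delta\le(1-p_{11})/4$. It follows that $\alpha=\delta/(1-p_{11}-K\delta)$ satisfies $0\le\alpha K\le1/3$.

Let $B(C)$ be the group that contains $C$. Since $H$ has zero column sums,
$$
\mathbb Eh_j(B(C))=(1-p_{11})h_j(C)-\delta h_j(U).
$$
Put $c_j=\sum_{C:j(C)=j}\theta_C$, which is at most $1/4$, and define
$$
Q^0_{lj}=\sum_{C\subseteq B_l}\big(\theta_C\,\mathbf 1[j(C)=j]+\alpha c_j\big).
$$
In the expectation of $\sum_{l,j} Q^0_{lj}h_j(B_l)$, the term $\sum_jc_jh_j(U)$ has coefficient $\alpha(1-p_{11})-\delta(1+\alpha K)=0$. Thus
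$$
\mathbb E\sum_{l,j}Q^0_{lj}h_j(B_l)=(1-p_{11})\sum_C\theta_Ch_{j(C)}(C). \tag{4.3}
$$

The row sums $r_l$ of $Q^0$ are at most $2\tau(1+\alpha K)/T\le2/3$. Its column sums $c_j'=c_j(1+\alpha K)$ are at most $1/3$. If $\bar r$ is the mean row sum, then
$$
Q_{lj}=Q^0_{lj}+(1-r_l-c'_j+\bar r)/m
$$
defines a doubly stochastic matrix. The matrix $(h_j(B_l))_{l,j}$ has zero row and column sums, so it has the same inner product with $Q$ as with $Q^0$. By Birkhoff's theorem, an optimal linear assignment of labels to groups gives an $X$ with
$$
\bar f-f(X)\ge\Phi:=\sum_lw(B_l)+\sum_{l,j}Q^0_{lj}h_j(B_l).
$$
By (4.2) and (4.3), $\mathbb E\Phi=(1-p_{11})V$.

*Step 3: derandomization.* Call the clusters and free items *objects*. Then $\Phi$ is a constant plus a linear combination of the indicators that two objects share a group. Take the layout with the larger expectation, and place the objects one at a time without decreasing the conditional expectation. The required probabilities are ratios of numbers of vacant places. ∎

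The full procedure is as follows.

> **Algorithm 4.1.**
> 1. If $m<2/\eta$, solve (1.1) by enumeration and stop.
> 2. Compute $W$ and $H$, and solve (3.1).
> 3. Form the clusters of Section 4.1, fixing each random choice by conditional expectations of $V$.
> 4. Return the assignment of Proposition 4.1.

## 5. Theoretical Analysis

We prove the guarantee for Algorithm 4.1, then the matching hardness result, and then a conditional lower bound on the running time.

### 5.1. Approximation Guarantee

**Proposition 5.1 (Value of the clusters).** For large $b$,
$$
\mathbb EV\ge\frac{1-13\eta}{2\kappa\ln b}\,\mathrm{LP}.
$$
This holds whether or not $W$ and $H$ are centered.

*Proof.* Fix one draw with label $j$, and condition on its set $S$. We show that its expected contribution to $V$ is at least $(1-11\eta)g_j(S)/T^2$. Contributions are nonnegative, so we may assume $g_j(S)>0$.

For $i\in S$, the number of other draws containing $i$ is a sum of independent indicators, with mean at most $\tau$. By Chernoff's bound and (2.1),
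$$
\mathbb P(i\text{ is overloaded})\le\exp\big(\tau(e^{t_*}-1)-t_*T\big)\le e^{-\ell}=(b+1)^{-(1+\eta)/2}.
$$
Let $Z$ be the set of overloaded items of $S$. Apply Proposition 2.3 to the form in $b+1$ variables
$$
\phi(x_0,x)=\sum_{\{i,i'\}\subseteq S}W_{ii'}x_ix_{i'}+x_0\sum_{i\in S}H_{ij}x_i .
$$
With probability at least $1-\eta$ over the other draws, there are $B\subseteq S\setminus Z$ and $x_0\in\{0,1\}$ such that
$$
|B|\ge(1-3\eta)b,\qquad w(B)+x_0h_j(B)\ge(1-\eta)g_j(S).
$$

Condition on such draws. Each item of $B$ is offered to our draw independently with probability $1/T$. At least $s$ of them are offered with probability $1-o(1)$ as $b\to\infty$. Given this event, a uniformly random $s$-subset $C$ of the offered part of $B$ is a uniformly random $s$-subset of $B$. For $\theta=x_0(s-1)/(|B|-1)$, which lies in $[0,1/T]$, we obtain
$$
\mathbb E\,[w(C)+\theta h_j(C)]=\frac{s(s-1)}{|B|(|B|-1)}\big(w(B)+x_0h_j(B)\big).
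$$
The algorithm's choice is at least as good, because the value is affine in $\theta$. Since $s(s-1)/b^2=(1-o(1))(1-4\eta)^2/T^2$, the claimed contribution follows.

Summing over all draws gives $\mathbb EV\ge(1-11\eta)(\tau/T^2)\,\mathrm{LP}$. It remains to note that $\tau/T^2=(1-o(1))/(4\kappa\ell)$. ∎

**Theorem 5.2 (Upper bound).** For every $\varepsilon\in(0,1)$ there is $b_0$ such that, for $b\ge b_0$, problem (1.1) has a deterministic algorithm with ratio $(2\kappa+\varepsilon)\ln b$. Its running time is $n^{O(b)}$, where the implied constant depends only on $\varepsilon$.

*Proof.* Run Algorithm 4.1. Enumeration, when it is used, examines at most $m^n\le n^{2b/\eta}$ assignments.

In step 3, fix the draws one at a time and then the offers one at a time. The contribution of a draw depends only on its label and its offered subset. To compute its conditional expectation, enumerate its possible sets $S$. For each $S$, find the joint law of the multiplicities of its $b$ items, truncated at $T+1$. This is a convolution over the other draws on at most $(T+2)^b$ states. Then enumerate the offered subsets. The computation takes time $n^{O(b)}$, and the resulting $V$ is at least its original expectation.

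Propositions 4.1 and 5.1 now give
$$
\bar f-f(X)\ge\frac{(1-\eta)(1-13\eta)}{2\kappa\ln b}\,(\bar f-f^*).
$$
Choose $\eta$ small in terms of $\varepsilon$. ∎

### 5.2. Hardness of Approximation

We turn a label cover instance into a set system. If the value is $1$, some of the sets partition the ground set. If the value is small, every fractional packing has small Euclidean norm. We then construct a quadratic cost for which any good partition yields a fractional packing of large norm.

Let $b$ be large and put $L=\lfloor\frac{1-\eta}2\ln b\rfloor$. Take an instance from Theorem 2.2, with the least $r$ such that $\gamma^r\le L^{-5}$. Write $q=7^r$, $d=3^r$ and $D=5^r$. Let $k$ be the least power of $5$ with $k\ge4q^5L^3$. All of $q,d,D,k$ are $L^{O(1)}$.

Regard $\Sigma$ as a subset of the field $\mathbb F_k$. Let $\Omega$ be the set of pairs $(e,\varphi)$, where $e\in[D]$ and $\varphi:\mathbb F_k\to\mathbb F_k$ is affine. At each $u\in\mathcal U$, identify the incident edges with $[D]$.

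**Proposition 5.3 (A small sample space).** There is a multiset $\mathcal T\subseteq\Omega^{\Sigma'}$ of size at most $e^LL^{O(1)}$ with the following properties.

1. The coordinates of a uniform element of $\mathcal T$ are uniform and pairwise independent.
2. $\mathcal T$ contains every constant tuple.
3. If functions $\xi_\beta:\Omega\to[0,1]$ satisfy $\sum_\beta\xi_\beta(\omega_\beta)\le1$ for all $\omega\in\mathcal T$, then for fully independent uniform $\omega_\beta$,
$$
\mathbb P\Big(\sum_\beta\xi_\beta(\omega_\beta)>1+1/L\Big)\le e^{-L}.
$$

*Proof.* Round all values $\xi_\beta$ down to multiples of $1/(qL)$. This changes each sum by at most $1/L$ and leaves $\exp(L^{O(1)})$ possible families. Consider the rounded families whose sum exceeds $1$ with probability greater than $e^{-L}$. By a union bound, some sample of $e^LL^{O(1)}$ tuples contains, for each such family, a tuple with sum greater than $1$. Any multiset containing this sample has property 3.

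Since $|\Omega|=Dk^2$ is a power of $5$, we may identify $\Omega$ with a field containing $\Sigma'$. Add the zero tuple to the sample. Then replace each tuple $\omega$ by all tuples $(\omega_\beta+\sigma_0+\sigma_1\beta)_\beta$ with $\sigma_0,\sigma_1\in\Omega$. This gives properties 1 and 2. ∎

The multiset $\mathcal T$ does not depend on the label cover instance. The ground set is $P=\mathcal U\times\mathcal T$, and we write $\omega_\beta=(e_\beta,\varphi_\beta)$. For $v\in\mathcal V$, $a\in\Sigma$ and $c\in\mathbb F_k$, define
$$
S(v,a,c)=\bigcup_{e=(v,u)\in E}\big\{(u,\omega):\ e_\beta=e\text{ and }\varphi_\beta(a)=c,\text{ where }\beta=\pi_e(a)\big\}.
$$
Let $\mathcal S$ be this indexed family. Each set has size $N=d|\mathcal T|/(Dk)$, and each point lies in at most $q^2$ sets. Moreover, $|P|=kN|\mathcal V|$ and $N|\mathcal S|=q|P|$.

A *fractional packing* is a function $\zeta:\mathcal S\to[0,\infty)$ with $\sum_{S\ni p}\zeta(S)\le1$ for all $p\in P$.

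**Proposition 5.4 (Gap for fractional packings).** If the label cover instance has value $1$, then a subfamily of $\mathcal S$ partitions $P$. If its value is at most $L^{-5}$, then every fractional packing satisfies
$$
N\sum_S\zeta(S)^2\le\frac{1+2\eta}{4\kappa L}\,|P| .
$$

*Proof.* Suppose that labels $a_v,\beta_u$ satisfy all edges. Take the sets $S(v,a_v,c)$ for all $v$ and $c$. A point $(u,\omega)$ lies in exactly one of them: $v$ must be the other endpoint of $e_{\beta_u}$, and $c$ must equal $\varphi_{\beta_u}(a_v)$.

For the second claim, write $\zeta(v,a,c)=\zeta(S(v,a,c))$. For an edge $e=(v,u)$, put
$$
\xi_{u,\beta}(e,\varphi)=\sum_{a:\pi_e(a)=\beta}\zeta(v,a,\varphi(a)).
$$
The packing constraint at $(u,\omega)$ reads $\sum_\beta\xi_{u,\beta}(\omega_\beta)\le1$. The constant tuples show that $\sum_\beta\xi_{u,\beta}\le1$ on $\Omega$. After averaging over $\varphi$, they also give $\sum_ak^{-1}\sum_c\zeta(v,a,c)\le1$.

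We can therefore label $v$ at random, giving it label $a$ with probability at least $k^{-1}\sum_c\zeta(v,a,c)$. Give $u$ a label $\beta$ that maximizes $\mathbb E\xi_{u,\beta}$. The expected fraction of satisfied edges is at least the average over $u$ of $\max_\beta\mathbb E\xi_{u,\beta}$. This average is thus at most $L^{-5}$.

It follows that all but a fraction $L^{-2}$ of the vertices $u$ have $\max_\beta\mathbb E\xi_{u,\beta}\le L^{-3}$. For these vertices, Propositions 5.3 and 2.4 give $\sum_\beta\mathbb E\xi_{u,\beta}^2\le(1+\eta)/(4\kappa L)$. For the others this sum is at most $1$. Since $\zeta\ge0$,
$$
N\sum_S\zeta(S)^2=\sum_{p\in P}\sum_{S\ni p}\zeta(S)^2\le|\mathcal T|\sum_{u,\beta}\mathbb E\xi_{u,\beta}^2\le\Big(\frac{1+\eta}{4\kappa L}+\frac1{L^2}\Big)|P| .
$$
This proves the claim for large $L$. ∎

For $z\in\mathbb R^P$, let $\mu_z(S)$ be the average of $z$ over $S$. The next proposition says that, on nonnegative vectors with roughly the mass of one set, the family $\mathcal S$ behaves like an orthogonal family.

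**Proposition 5.5 (An explicit projection).** One can compute in polynomial time a rational orthogonal projection $\Pi$ on $\mathbb R^P$ that fixes $\mathbf 1_P$ and every $\mathbf 1_S$, $S\in\mathcal S$. For all $z\ge0$ with $\|z\|_1\le2N$, it satisfies
$$
\Big\|\Pi z-\sum_S\mu_z(S)\mathbf 1_S\Big\|_\infty\le\frac1{q^3L^3}. \tag{5.1}
$$

*Proof.* Let $\mathcal E_0$ be the space of functions of the form $(u,\omega)\mapsto\sum_\beta\psi_{u,\beta}(e_\beta)$. Let
$$
\mathcal E_{v,a}=\Big\{\sum_c\psi(c)\,\mathbf 1_{S(v,a,c)}:\ \sum_c\psi(c)=0\Big\}.
$$
For $e=(v,u)$, an element of $\mathcal E_{v,a}$ restricts on $\{u\}\times\mathcal T$ to $\mathbf 1[e_\beta=e]\,\psi(\varphi_\beta(a))$, where $\beta=\pi_e(a)$. This function has conditional mean zero given $e_\beta$. By pairwise independence, it is orthogonal to $\mathcal E_0$ and to any function of a single other coordinate.

Two such functions of the same coordinate, belonging to different pairs $(v,a)$, are also orthogonal. Either their edges differ and their supports are disjoint, or they involve the independent values $\varphi_\beta(a)$ and $\varphi_\beta(a')$ with $a\ne a'$. Thus all the spaces are mutually orthogonal.

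Let $\Pi$ be the projection onto their sum. It fixes the stated vectors, because $\mathbf 1_P$ and $\sum_c\mathbf 1_{S(v,a,c)}$ lie in $\mathcal E_0$.

The $k$ sets $S(v,a,\cdot)$ are disjoint and have equal size. Hence the projection of $z$ onto $\mathcal E_{v,a}$ is
$$
\sum_c\big(\mu_z(S(v,a,c))-\bar\mu_{v,a}\big)\mathbf 1_{S(v,a,c)},
$$
where $\bar\mu_{v,a}$ is the mean of these $k$ averages and lies in $[0,2/k]$. At any point, the terms $\bar\mu_{v,a}$ total at most $2q^2/k$.

The projection of $z$ onto $\mathcal E_0$ is $\sum_\beta\mathbb E[z\mid u,e_\beta]-(|\Sigma'|-1)\,\mathbb E[z\mid u]$. Each of these conditional means lies between $0$ and $2ND/|\mathcal T|=2d/k$. So this projection has absolute value at most $2q^2/k$. Finally, $4q^2/k\le q^{-3}L^{-3}$. ∎

We now define the instance of (1.1). Let $M$ be the least perfect square greater than $Nq^5L^4$, and put $R=\lfloor b/N\rfloor$. Since $NML^2\le e^{2L}L^{O(1)}\le b$, we have
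$$
R\ge ML^2,\qquad b/R\le2N. \tag{5.2}
$$
Take $m=k|\mathcal V|$. The items are $R$ copies of every point of $P$, together with $m(b-RN)$ filler items. There are $mb$ items in total.

For $x\in\mathbb R^n$, let $z(p)$ be the average of $x$ over the copies of $p$. Set $G=0$ and define $A$ by
$$
x^\top Ax=\sum_{p\in P}\ \sum_{i\text{ copy of }p}(x_i-z(p))^2+RM\,\|z-\Pi z\|_2^2 . \tag{5.3}
$$
Then $A=\Pi_1+M\Pi_2$, where $\Pi_1$ and $\Pi_2$ are rational orthogonal projections with orthogonal ranges. Their ranks are $(R-1)|P|$ and at most $|P|$. In particular,
$$
A\succeq0,\qquad A\mathbf 1=0,\qquad (R-1)|P|\le\operatorname{tr}A\le(1+L^{-2})R|P|. \tag{5.4}
$$

**Proposition 5.6 (Soundness).** Suppose that the label cover instance has value at most $L^{-5}$. Let $x_1,x_2,\dots$ indicate the parts of any partition of the items into parts of size at most $b$. Then
$$
\sum_jx_j^\top Ax_j\ge\Big(1-\frac{1+3\eta}{4\kappa L}\Big)\operatorname{tr}A .
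$$

*Proof.* Let $z_j$ be the vector of averages of $x_j$. Put $\Delta_j=z_j-\Pi z_j$ and $\mu_j=\mu_{z_j}$. Then $\sum_jz_j=\mathbf 1_P$, and $\|z_j\|_1\le2N$ by (5.2). Since $x_j$ is binary, (5.3) gives
$$
\frac1R\sum_jx_j^\top Ax_j=|P|-\sum_j\langle z_j,\Pi z_j\rangle+(M-1)\sum_j\|\Delta_j\|_2^2. \tag{5.5}
$$

Call $j$ *heavy* for $S$ if $\mu_j(S)>1/(qL^2)$. Let $\zeta(S)$ be the sum of $\mu_j(S)$ over the heavy $j$. Because $\sum_j\mu_j(S)=1$, we have $\zeta(S)\le1$ and $\sum_j\mu_j(S)^2\le\zeta(S)^2+1/(qL^2)$. By (5.1) and the identity $N|\mathcal S|=q|P|$,
$$
\sum_j\langle z_j,\Pi z_j\rangle\le N\sum_{S,j}\mu_j(S)^2+\frac{|P|}{L^2}\le N\sum_S\zeta(S)^2+\frac{2|P|}{L^2}. \tag{5.6}
$$

We next show that $\zeta$ is nearly a fractional packing. For $p\in P$, let $J_p$ be the set of indices that are heavy for some set containing $p$. Then $|J_p|\le q^3L^2$. By (5.1) and Cauchy–Schwarz,
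$$
\sum_{S\ni p}\zeta(S)\le\sum_{j\in J_p}\Big(z_j(p)-\Delta_j(p)+\frac1{q^3L^3}\Big)\le1+\frac1L+\Big(q^3L^2\sum_j\Delta_j(p)^2\Big)^{1/2}.
$$
Call $p$ *bad* if the left side exceeds $1+2/L$. A bad point has $\sum_j\Delta_j(p)^2>q^{-3}L^{-4}$. It therefore contributes at least $Nq^2$ to the last term of (5.5).

Set $\zeta$ to zero on every set that contains a bad point. This lowers $N\sum_S\zeta(S)^2$ by at most $Nq^2$ per bad point, so the last term of (5.5) covers the whole decrease. What remains of $\zeta$, divided by $1+2/L$, is a fractional packing. Proposition 5.4, (5.5) and (5.6) give
$$
\sum_jx_j^\top Ax_j\ge R|P|\Big(1-\Big(1+\frac2L\Big)^2\,\frac{1+2\eta}{4\kappa L}-\frac2{L^2}\Big).
$$
The claim follows from (5.4). ∎

**Theorem 5.7 (Lower bound).** For every $\varepsilon\in(0,1)$ there is $b_0$ such that the following holds for every fixed $b\ge b_0$. For instances of (1.1) with $A\succeq0$, $A\mathbf 1=0$, $G=0$ and $\bar f>0$, it is NP-hard to distinguish
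$$
f^*=0\qquad\text{from}\qquad f^*>\Big(1-\frac1{(2\kappa-\varepsilon)\ln b}\Big)\bar f .
$$
Hence no polynomial-time algorithm has ratio $(2\kappa-\varepsilon)\ln b$ unless $\mathrm P=\mathrm{NP}$.

*Proof.* For fixed $b$ the construction takes polynomial time. Two distinct items share a random batch with probability $(b-1)/(n-1)$. Since $A\mathbf 1=0$, this gives
$$
0<2\bar f=\frac{n-b}{n-1}\operatorname{tr}A\le\operatorname{tr}A .
$$

If the label cover value is $1$, take the partition of $P$ from Proposition 5.4. Form each batch from all copies of the points of one set, together with $b-RN$ fillers. Both terms of (5.3) vanish on each batch, so $f^*=0$.

If the value is at most $L^{-5}$, Proposition 5.6 gives $f^*\ge\big(1-\frac{1+3\eta}{4\kappa L}\big)\bar f$. For small $\eta$ and large $b$,
$$
\frac{4\kappa L}{1+3\eta}>(2\kappa-\varepsilon)\ln b,
$$
which gives the stated gap. ∎

### 5.3. Dependence of the Running Time on the Batch Size

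The Gap Exponential Time Hypothesis (Gap-ETH) asserts that, for some constant gap, the gap version of 3SAT needs time exponential in the number of variables. Under this hypothesis, the following is proved in [6]. There are $\delta,r_0>0$ such that, for all fixed integers $r'\ge r\ge r_0$, no $O(\nu^{\delta r})$-time algorithm distinguishes $\nu$-vertex graphs with an $r'$-clique from those with no $r$-clique.

**Proposition 5.8.** Assume Gap-ETH. There is $c>0$ such that, for every sufficiently large fixed $b$, no algorithm for (1.1) with ratio $4\ln b$ runs in time $O(n^{cb/\ln b})$.

*Proof.* Given a graph on $\nu$ vertices, take $m=(\nu+1)^2$. The items are the vertices, one hub, and fillers. Give weight $1$ to hub–vertex pairs, weight $-1$ to nonadjacent vertex pairs, and weight $0$ to all other pairs. Choose $A$ and $G=0$ so that $-f$ is the total weight within batches. Then $|\bar f|\le1/2$.

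If the graph has a $(b-1)$-clique, place it with the hub and put the other vertices in separate batches. This shows that $-f^*\ge b-1$. An algorithm with ratio $4\ln b$ then returns an $X$ with $-f(X)\ge r:=\lfloor b/(5\ln b)\rfloor$.

Conversely, suppose that $-f(X)\ge r$. Batches without the hub have nonpositive weight, so the hub's batch has weight at least $r$. Deleting one endpoint of each nonadjacent pair of vertices in that batch leaves a clique of size at least $r$. The algorithm therefore distinguishes the two cases of [6] with $r'=b-1$. Since $n=b(\nu+1)^2$, the claim follows for small $c$. ∎

## 6. Applications

### 6.1. MMD Mini-Batch Selection

Let $\Psi$ be the kernel matrix of $n$ data points, and let $x_j$ be the columns of $X$. The criterion of [18] is the average squared MMD between a batch and the full data set:
$$
\mathcal M(X)=\frac1{mb^2}\sum_{j=1}^m(x_j-\mathbf 1/m)^\top\Psi\,(x_j-\mathbf 1/m).
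$$
Write $\bar{\mathcal M}$ and $\mathcal M^*$ for its mean and minimum over $\mathcal F$.

**Corollary 6.1.** Let $\varepsilon\in(0,1)$, and let $b\ge b_0(\varepsilon)$ be fixed. For every rational kernel matrix, one can compute in polynomial time batches with
$$
\mathcal M(X)\le\bar{\mathcal M}-\frac{\bar{\mathcal M}-\mathcal M^*}{(2\kappa+\varepsilon)\ln b}.
$$
For data in $\mathbb Q^n$, it is NP-hard to find batches with
$$
\mathcal M(X)\le\Big(1-\frac1{(2\kappa-\varepsilon)\ln b}\Big)\bar{\mathcal M}.
$$
The hardness holds for the linear kernel under the promise $\mathcal M^*=0$. It holds for the Gaussian kernel $\exp(-\|u-u'\|^2/2)$ under the promise $\mathcal M^*\le2^{-n}\bar{\mathcal M}$.

*Proof.* Up to an additive constant, $\mathcal M$ has the form (1.1). Theorem 5.2 gives the first claim.

For the second, take the instance of Theorem 5.7 with $\varepsilon/2$ in place of $\varepsilon$. The matrix $F=\Pi_1+\sqrt M\,\Pi_2$ is rational and satisfies $FF^\top=A$. Use its rows $F_i$ as data. For the linear kernel, $\mathcal M=2f/(mb^2)$.

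For the Gaussian kernel, use the data $tF_i$ with $t=2^{-n}$. Since $\|F_i\|^2\le1+M/R\le2$,
$$
\Psi_{ii'}=1-\tfrac12t^2\|F_i-F_{i'}\|^2+O(t^4).
$$
Each vector $x_j-\mathbf 1/m$ has sum zero and $\ell_1$ norm at most $2b$. Therefore $\mathcal M=2t^2f/(mb^2)+O(t^4)$, uniformly on $\mathcal F$. By (5.4), $\bar f=\Omega(n)$. Hence $\mathcal M/\bar{\mathcal M}$ and $f/\bar f$ differ by $O(b\,4^{-n})$ whenever either is at most $1$, and the gap is preserved. ∎

The Gaussian instances have high dimension and a diameter much smaller than the bandwidth. The corollary does not exclude better guarantees under restrictions on these quantities.

### 6.2. Size-Bounded Clique Partitioning

In this problem one is given pair weights of arbitrary sign. The task is to partition the items into parts of size at most $b$ so as to maximize the total weight within parts.

**Corollary 6.2.** For $\varepsilon\in(0,1)$ and fixed $b\ge b_0(\varepsilon)$, this maximum can be approximated in polynomial time within a factor $(2\kappa+\varepsilon)\ln b$. Approximating it within $(2\kappa-\varepsilon)\ln b$ is NP-hard.

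*Proof.* Given $n$ items, add $(b-1)n$ items with zero weights and take $H=0$. Then (3.1), formed with the uncentered weights, bounds the optimum from above. Form the clusters of Proposition 5.1, derandomized as in Theorem 5.2. Remove the added items, and leave all unclustered items as singletons. The resulting partition has weight $V$.

For hardness, use the pair weights $-A_{ii'}$ from (5.3). A partition then has weight $\frac12\big(\operatorname{tr}A-\sum_jx_j^\top Ax_j\big)$. If the label cover value is $1$, the optimum is $\frac12\operatorname{tr}A$. If the value is at most $L^{-5}$, Proposition 5.6 bounds the optimum by $\frac{1+3\eta}{4\kappa L}\cdot\frac12\operatorname{tr}A$. ∎

## 7. Conclusions

Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio for (1.1) at fixed batch size $b$ is $(2\kappa+o(1))\ln b$ as $b\to\infty$, where $2\kappa=3.088\ldots$. The upper bound is independent of the number of batches. The lower bound applies to every polynomial-time method that returns an assignment matrix, including penalty and splitting methods. It holds even when a partition of zero cost exists.

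These are worst-case results, and we have not estimated $b_0(\varepsilon)$. The algorithm is not intended for the batch sizes used in practice, and Proposition 5.8 indicates that its running time cannot be reduced much in general. It remains open which assumptions on the data allow fast methods, such as the ADMM of [18], to attain a comparable guarantee.
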